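# A Constant–Exponential Dichotomy for Gradient Descent on Shallow Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a shallow Transformer obeys error bounds that do not involve the sequence length $T$, provided the target has bounded norm in the neural tangent kernel space. It has been open which targets are learnable uniformly in $T$. For the Transformer with independent heads and a fixed query, we settle this for all averages of continuous functions over tuples of tokens. If the target lies in an explicit space of polynomials in the token cumulants, gradient descent learns it with width and iteration count independent of $T$. For every other target, reaching a fixed accuracy on worst-case data requires total feed-forward weight $e^{\Omega(T)}$, whatever the number of heads and the attention weights. In particular, $\frac1T\sum_t\psi(X_t)$ is learnable at length-independent cost if and only if $\psi$ is a polynomial of degree at most three. Letting each neuron read any fixed number of heads still leaves every nonpolynomial average exponentially hard, although a recurrent model with constant memory learns them all. The obstruction is a system of wave equations that shallow Transformers satisfy in the token counts.

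## 1 INTRODUCTION

A common explanation for the success of Transformers (Vaswani et al., 2017) is that their training remains stable on long inputs. Arda, Cayci, and Eryilmaz (2026) gave this explanation a finite-time form. They proved a bound for projected gradient descent on a shallow Transformer in which the sequence length $T$ does not appear. The corresponding bound for recurrent networks can be exponential in $T$ (Cayci and Eryilmaz, 2024).

Their guarantee assumes that the target lies in a ball of the reproducing kernel Hilbert space (RKHS) of the neural tangent kernel (NTK), and they leave the approximation power of that space open. The radius needed for a given task may itself grow with $T$. So the basic question remains: which tasks does gradient descent learn at a cost independent of their length?

To state the answer, recall that a softmax head with a fixed query sees the tokens only through their empirical distribution $\mu_X$:

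$$
a(X;w)=a(\mu_X;w),\qquad a(\mu;w)=\frac{\int x\,e^{w^\top x}\,d\mu(x)}{\int e^{w^\top x}\,d\mu(x)}. \tag{1}
$$

The Taylor coefficients at $w=0$ of the monomials in $a(\mu;w)$ are polynomials in the cumulants of $\mu$. We call their linear combinations *head polynomials*. Our contributions are as follows.

- **An exact dichotomy.** Among token statistics of finite order, head polynomials are learned at length-independent cost under every input distribution. All others require weights exponential in $T$ under some distribution (Theorem 1).
- **No bounded mixing of heads suffices.** If each neuron reads $h$ heads, every token average is exponentially hard unless it is a polynomial of bounded degree. Also, $h+1$ heads per neuron are exponentially more efficient than $h$ (Theorem 2).
- **Lower bounds beyond the kernel regime.** These bounds allow arbitrarily many heads and arbitrarily large logits. They imply exponential training time at every width (Proposition 1).
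- **A counting example.** In the kernel regime, fitting a letter frequency over five letters requires width $\exp(\Omega(T^{2/3}))$ on a training set of size $O(T^4)$ (Theorem 3).

**Technical challenges and ideas.** (i) Suppose the letters $-1,-\frac12,0,\frac12,1$ have counts $t_0,\dots,t_4$, treated as real variables. Every network with independent heads then solves the ultrahyperbolic wave equation

$$
\Box f:=\big(\partial_0\partial_4-4\,\partial_1\partial_3+3\,\partial_2^2\big)f=0. \tag{2}
$$

The frequency $t_2/\sum_jt_j$ does not. We show that equations of this type cut out exactly the head polynomials (Lemma 6).

(ii) A finite sequence has integer counts, and a sharp head can inspect individual tokens, so (2) alone gives no bound at finite $T$. We use equal-weight quadrature to build sequences on which the equations hold up to $e^{-\Omega(T)}$ for all attention weights simultaneously (Lemma 4).

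(iii) For token averages and several heads per neuron, we construct equations with variable coefficients, using the additivity of (1) under convolution (Lemma 7).

Complete proofs are in the appendix.

## 2 RELATED WORK

**Kernel analysis of attention.** Hron et al. (2020) derive infinite-width attention kernels, and Fu et al. (2023) study random-feature attention. Barboni et al. (2026) characterize positivity of the attention NTK on a finite dataset through linear independence of cumulant generating functions. Positivity gives interpolation, whereas we ask how the required norm depends on $T$.

**Universality.** Deep Transformers are universal at a fixed length (Yun et al., 2020) and on token distributions (Furuya et al., 2025). These constructions use nonlinear layers between attention layers.

**Lower bounds for one attention layer.** Sanford et al. (2023) obtain polynomial size bounds from communication complexity. Yehudai et al. (2024) study counting when the vocabulary exceeds the embedding dimension. Leemann et al. (2024) rule out unnormalized sums by comparing inputs of different lengths. Hsu (2026) and Rajaraman et al. (2026) bound the number of heads needed for Boolean functions. The closest exponential bound is that of Yu et al. (2025), for retrieval with too few heads. It rests on the small dimension of the attention output and becomes vacuous when that dimension is of order $T$. Here that dimension is unrestricted and the accuracy is a fixed constant.

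**Mathematical sources.** The principle that ridge functions fail to be dense when their directions lie on an algebraic cone is classical (Lin and Pinkus, 1993). Equation (2) is analogous to John's (1938) equation for the X-ray transform. Our quadrature lemma is a one-dimensional version of the argument of Bondarenko et al. (2013); see also Kane (2015). Theorem 3 uses Ehrenpreis cutoffs (Hörmander, 1983, Chapter 1).

**Comparison to Arda et al. (2026).** We use their model with a fixed query, their initialization, and their Lyapunov argument. They assume that the target has bounded kernel norm, while we determine when it can be approximated with norm bounded uniformly in $T$. Our lower bounds are consistent with their theorem: the dependence on $T$ enters through its norm parameter.

**Notation.** $\mathbb B$ is the closed unit ball of $\mathbb R^d$, and $\alpha,\beta$ are multi-indices. Positive constants $c,C$ and the symbol $\lesssim$ may depend on the target, the activation, $d$, and $h$. They never depend on $T$, the width, or the data distribution.

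## 3 PROBLEM SETUP

### 3.1 Data

An input is $X\in\mathbb B^T$, and $\mu_X=\frac1T\sum_t\delta_{X_t}$. A *token statistic* is a function

$$
F(\mu)=\int\psi\,d\mu^{\otimes k},\qquad F(X)=F(\mu_X)=\frac1{T^k}\sum_{t_1,\dots,t_k}\psi(X_{t_1},\dots,X_{t_k}),
$$

where $k\ge1$ and the kernel $\psi$ is continuous and symmetric. For $k=1$ we call it a *token average*. By the Stone–Weierstrass theorem, token statistics are dense among all weakly continuous functions of $\mu$.

For a distribution $\mathcal D$ on $\mathbb B^T$, the loss is $\mathcal L(f)=\mathbb E_{\mathcal D}(f(X)-F(X))^2$. An empirical $\mathcal D$ gives the training loss.

### 3.2 Transformer Architecture

With a fixed unit query $q$, an attention matrix $W$ acts through $w=Wq$. Gradient steps on $W$ induce the same steps on $w$, so we work with $w$. A network of width $m$ and *fan-in* $h$ is

$$
f(X;\varphi)=\frac1{\sqrt m}\sum_{i=1}^mc_i\,\phi(X;\theta_i),\qquad
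\phi(X;\theta)=\sigma\Big(\sum_{l=1}^hU_l^\top a(X;w_l)\Big), \tag{3}
$$

where $\theta=(U,w)\in\mathbb R^{2hd}$ and $\varphi_i=(c_i,\theta_i)$. The case $h=1$ is the independent-head model of Arda et al. (2026).

The activation is smooth, and $\sigma,\sigma',\sigma''$ are bounded. For the positive results only, we also assume $\sigma^{(k)}(0)\ne0$ for all $k\ge0$. An example is $\tanh(z+1)$, whose derivatives at zero are nonzero integer polynomials in the transcendental number $\tanh1$.

Our lower bounds cover the larger class of *fan-in-$h$ predictors*

$$
f(X)=\sum_ig_i\big(a(X;w_{i1}),\dots,a(X;w_{ih})\big),\qquad \operatorname{size}(f)=\sum_i\operatorname{Lip}(g_i).
$$

The sum is finite, and the functions $g_i$ are arbitrary Lipschitz maps, such as deep feed-forward networks. Attention weights do not count toward the size. The network (3) has size at most $Cm^{-1/2}\sum_i|c_i|\|U_i\|$.

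### 3.3 Algorithms for Risk Minimization

The width $m$ is even. For $i\le m/2$, draw standard Gaussian $\theta_i^{(0)}$ and uniform signs $c_i^{(0)}$ independently. The second half repeats these neurons with opposite signs, so $f(\cdot;\varphi^{(0)})=0$.

Let $\Omega_\rho$ be the set where every block $c_i,U_i,w_i$ is within $\rho/\sqrt m$ of its initial value. ProjGD takes $\tau$ gradient steps on $\mathcal L$ with step size $\eta=\tau^{-1/2}$, projecting onto $\Omega_\rho$ after each. ProjSGD uses one independent draw from $\mathcal D$ per step.

**Definition 1.** A target $F$ is *easy at fan-in $h$* if for every $\zeta>0$ there is $C$ with the following property. For each $\varepsilon\in(0,1)$, some choice of

$$
\rho\le C\varepsilon^{-\zeta},\qquad m\le C\varepsilon^{-1-\zeta},\qquad\tau\le C\varepsilon^{-2-\zeta}
$$

gives $\mathbb E\min_{s<\tau}\mathcal L(\varphi^{(s)})\le\varepsilon$ for both algorithms, every $T$, and every $\mathcal D$.

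It is *hard at fan-in $h$* if there are $\varepsilon_0,c>0$ and, for every large $T$, a distribution $\mathcal D_T$ on $\mathbb B^T$ under which every fan-in-$h$ predictor of size at most $e^{cT}$ has loss at least $\varepsilon_0$.

## 4 OVERVIEW OF MAIN RESULTS

**(Informal) Theorem 1.** *With independent heads, every token statistic is either easy or hard, and the easy ones are exactly the head polynomials. At every fixed fan-in, all nonpolynomial token averages are hard.*

- **There is no intermediate regime.** With independent heads, the worst-case cost of a fixed token statistic at small constant error is bounded in $T$ or at least exponential.
- **The criterion is explicit.** For scalar tokens with cumulants $\kappa_j$, the homogeneous head polynomials of degree four are spanned by $\kappa_4$, $\kappa_2^2+\kappa_1\kappa_3$, $\kappa_1^2\kappa_2$, and $\kappa_1^4$. Thus the fourth cumulant is easy, while the fourth moment and the squared variance are hard.
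- **Easy targets are rare.** For scalar tokens, the homogeneous head polynomials of degree $D\ge1$ form a space of dimension $D$. The space of all homogeneous polynomial statistics of that degree has dimension equal to the number of partitions of $D$.

## 5 TRANSFORMER FUNCTION CLASS ANALYSIS

### 5.1 Head Polynomials

Define

$$
H_{\alpha,\beta}(\mu)=\partial_w^\alpha\big[a(\mu;w)^\beta\big]_{w=0},\qquad\mathcal H=\operatorname{span}\{H_{\alpha,\beta}\}.
$$

Let $\mathcal H_h$ be the span of products of $h$ elements of $\mathcal H$. Since $a(\mu;\cdot)$ is the gradient of the cumulant generating function, $\mathcal H$ contains every cumulant, as well as the constants.

**Lemma 1 (Optimization).** *Let $1\le\rho\le\sqrt m$. Suppose $|v|\le\rho$ and $|F(X)-\mathbb E[v(\theta)\phi(X;\theta)]|\le\delta$ for all $X$, with $\theta$ standard Gaussian. Then both algorithms satisfy*

$$
\mathbb E\min_{s<\tau}\mathcal L(\varphi^{(s)})\lesssim\delta^2+\frac{\rho^4}m+\frac{\rho^2}{\sqrt\tau}.
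$$

**Lemma 2 (Approximation).** *Every element of $\mathcal H_h$ is easy at fan-in $h$.*

### 5.2 From Token Distributions to Sequences

A *loop* is a map from $\mathbb T=\mathbb R/\mathbb Z$ to $\mathbb B$ whose coordinates are trigonometric polynomials.

**Definition 2.** An *$h$-blind family* consists of probability measures $\mu_t$ on $\mathbb B$, a real function $N(t)$, and a signed density $\omega(t)$ with $\|\omega\|_1=1$, subject to two conditions. All dependence on the Euclidean parameter $t$ is Borel.

**(B1)** For every bounded Borel $g$, we have $\int g(b_1(t),\dots,b_h(t))\,\omega(t)\,dt=0$ whenever each $b_l(t)$ is either $N(t)$ or a head $a(\mu_t;w_l)$.

**(B2)** There are $b>0$ and loops $\gamma_{\rm in},\gamma_{\rm out}$, the first lying in the relative interior of the convex hull of the second, such that for every large $T$,

$$
\mu_t=\frac{T_1}T(\gamma_{\rm out})_\#\pi^{\rm out}_{N(t)}+\frac{T_2}T(\gamma_{\rm in})_\#\pi^{\rm in}_t.
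$$

Here $T_1,T_2\ge bT$ are integers independent of $t$. The probability measures $\pi$ on $\mathbb T$ may depend on $T$, and they dominate $b$ times Lebesgue measure.

Condition (B1) says that no neuron correlates with $\omega$. Condition (B2) surrounds the informative tokens with tokens that depend only on $N(t)$. These absorb the attention of sharp heads.

**Lemma 3 (Quadrature).** *Let $\pi\ge b\cdot\mathrm{Leb}$ be a probability measure on $\mathbb T$, let $n\ge1$, and let $M\ge200n/b$. There are $M$ nodes whose uniform measure agrees with $\pi$ on trigonometric polynomials of degree at most $n$, and such that every point of $\mathbb T$ is within $5/(bM)$ of a node. The nodes can be chosen as a Borel function of $\pi$.*

**Lemma 4 (Discretization).** *If an $h$-blind family satisfies $\int F(\mu_t)\,\omega(t)\,dt\ne0$, then the token statistic $F$ is hard at fan-in $h$.*

### 5.3 Wave Equations

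Extend $F$ to measures of positive total mass by $F(\mu)=\mu(\mathbb B)^{-k}\int\psi\,d\mu^{\otimes k}$. For points $x_1=0,x_2,\dots,x_J$ in the open ball, put

$$
E_w=\Big\{\big((b+u^\top x_j)\,e^{w^\top x_j}\big)_{j\le J}:\ b\in\mathbb R,\ u\in\mathbb R^d\Big\}\subset\mathbb R^J.
$$

A head with weight $w$ depends on the masses at these points only through their projection onto $E_w$.

**Definition 3.** An *$h$-null form* is a homogeneous polynomial $Q$ on $\mathbb R^J$ that vanishes on $E_{w_1}+\dots+E_{w_h}$ for all $w_1,\dots,w_h$. It *detects* $F$ if $Q(\partial_t)F(\sum_jt_j\delta_{x_j})\ne0$ at $t=(1,0,\dots,0)$.

For example, the symbol of (2) is $1$-null, because $(b^2-u^2)-4(b^2-u^2/4)+3b^2=0$.

**Lemma 5 (Obstruction).** *A token statistic detected by an $h$-null form is hard at fan-in $h$.*

**Lemma 6 (Completeness).** *A token statistic that no $1$-null form detects, for any choice of points, belongs to $\mathcal H$.*

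For the next lemma, identify a distribution on $\{0,\dots,k\}$ with its generating polynomial. Set $D_h=(3^{h+1}-1)/2$, so that $D_1=4$.

**Lemma 7 (Equations for any fan-in).** *For every $h$ there are degrees $k_0,\dots,k_h$ and a linear differential operator $L$ with polynomial coefficients, with the following properties. It acts on functions of $(Z_0,\dots,Z_h)$, where $Z_j$ has degree $k_j$, positive coefficients, and $Z_j(1)=1$. Writing $Z=\prod_jZ_j$:*

*(a) $L$ differentiates only in directions that fix the constant and leading coefficients of each $Z_j$.*

*(b) For all $\zeta_1,\dots,\zeta_h>0$, $L$ annihilates every smooth function of $(Z'/Z)(\zeta_1),\dots,(Z'/Z)(\zeta_h)$.*

*(c) At every tuple, the polynomial $S(z)=L[Z(z)]$ vanishes to order exactly $D_h$ at $z=1$.*

### 5.4 Main Results

**Theorem 1 (Dichotomy).** *Let $F$ be a token statistic in any dimension. At fan-in one, $F$ is easy if $F\in\mathcal H$ and hard otherwise. In particular, the token average of $\psi$ is easy if $\psi$ is a polynomial of degree at most three, and hard for every other continuous $\psi$.*

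**Theorem 2 (Bounded fan-in).** *Let $h\ge1$.*

*(a) The token average of a continuous $\psi$ is hard at fan-in $h$ unless $\psi$ is a polynomial of degree less than $D_h$. It is easy if $\psi$ is a polynomial of degree at most $h$.*

*(b) Let $\kappa_{2h}$ be the cumulant of order $2h$ of the first token coordinate. Then $\kappa_{2h}^{\,h+1}$ is hard at fan-in $h$ and easy at fan-in $h+1$.*

A very wide network has large size already at initialization. The next result shows that this does not help training. It also shows that no target is both easy and hard.

**Proposition 1 (Training lower bound).** *Let $F$ be hard at fan-in $h$, with $\varepsilon_0$ and $\mathcal D_T$ as in Definition 1. There is $c'>0$ such that, for all large $T$ and every even $m$, with probability at least $1-e^{-c'T}$,*

$$
\mathcal L(\varphi)\ge\varepsilon_0/4\qquad\text{whenever}\qquad\|\varphi-\varphi^{(0)}\|\le e^{c'T}.
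$$

*Every function of NTK norm at most $e^{c'T}$ also has loss at least $\varepsilon_0/4$.*

**Remark 1.** The projected methods therefore need an exponential radius. Any method with updates of norm at most $B$ needs $e^{c'T}/B$ steps. If unprojected gradient descent decreases the loss by at least $\frac\eta2\|\nabla\mathcal L\|^2$ per step, Cauchy–Schwarz gives $\|\varphi^{(\tau)}-\varphi^{(0)}\|^2\le2\eta\tau\|F\|_\infty^2$. It therefore needs $\eta\tau\ge e^{\Omega(T)}$.

The distributions $\mathcal D_T$ are designed to defeat all weights. In the kernel regime, a plain counting dataset is enough.

**Theorem 3 (Counting).** *Let $d=1$, and suppose $\sigma$ is bounded and holomorphic on a strip around $\mathbb R$, as $\tanh$ is. For each $h$ there is $J$, with $J=5$ for $h=1$, such that the following holds for the frequency $F$ of one of $J$ equally spaced letters in $[-1,1]$.*

*Take one length-$T$ training sequence for each count vector. If $T$ is large, $m\le\exp(cT^{2/3})$, and $\rho\le\sqrt m$, then with probability at least $1-\exp(-cT^{2/3})$ every $\varphi\in\Omega_\rho$ has training loss at least a constant $\varepsilon_0>0$.*

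## 6 RECURRENT VS. TRANSFORMER ARCHITECTURES

Replace the neuron in (3) by the final state of the recurrence

$$
r_t=(1-1/t)\,r_{t-1}+\sigma(U^\top X_t)/t.
$$

This model stores $m$ numbers and a counter. Its neuron equals $\int\sigma(U^\top x)\,d\mu_X$, whose derivatives at $U=0$ are nonzero multiples of all the moments of $\mu_X$. The proofs of Lemmas 1 and 2 apply to it unchanged, so it learns every polynomial average with the costs in Definition 1. By the Weierstrass theorem and Lemma 1, it learns every continuous average to any fixed accuracy at a cost independent of $T$.

On the target $\frac1T\sum_tX_t^4$, the usual comparison is thus reversed. This recurrent model trains at length-independent cost, while the independent-head Transformer needs exponential weights despite seeing the whole context.

There are two ways to remove the obstruction. One is a tokenwise nonlinearity before attention, since uniform attention then reproduces the recurrence. The other is to let the fan-in grow with the desired accuracy, since $\bigcup_h\mathcal H_h$ contains all polynomial statistics.

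## 7 CONCLUSION

We determined which token statistics a shallow independent-head Transformer learns at length-independent cost, and showed that all others have exponential worst-case cost. The obstruction persists at every fixed fan-in. Our results concern one attention layer with a fixed query. For $h\ge2$, it remains open whether every statistic outside $\mathcal H_h$ is hard. We also do not determine which hard targets can be approximated at all at a given length.

# Supplementary Material

## A PROOFS

### A.1 Useful facts

**Fact 1.** Each derivative of $a(\mu;w)$ in $w$ is a cumulant of a probability measure on $\mathbb B$, so it is bounded uniformly in $\mu$ and $w$. Consequently,

$$
|\phi|\le C,\qquad\|\nabla_\theta\phi\|\le C(1+\|U\|),\qquad\|\nabla_\theta^2\phi\|\le C(1+\|U\|)^2.
$$

Each higher derivative of $\phi$ is bounded on $\|\theta\|\le1$, uniformly in the input.

**Fact 2.** Let $\lambda$ be a finite signed measure on $[-A,A]$ whose first nonzero moment has order $D\ge1$. Suppose $\psi$ is continuous and $\int\psi(x+sv)\,d\lambda(s)=0$ whenever $x+[-A,A]v$ lies in the open ball. Then $\psi$ is a polynomial of degree less than $D$.

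*Proof.* A mollification of $\psi$ satisfies the same identity on a smaller ball. Scaling $v$ to zero and using Taylor's formula shows that all its directional derivatives of order $D$ vanish. It is therefore a polynomial of degree less than $D$, and so is the limit $\psi$. ∎

**Fact 3.** Any finitely many points of the open ball lie on a loop contained in the open ball.

*Proof.* Approximate a closed polygonal path through the points uniformly by trigonometric polynomials. Correct the small errors at the prescribed points with fixed interpolating polynomials. ∎

### A.2 Proof of Lemma 1

We follow the Lyapunov argument of Arda et al. (2026). Obtain $\tilde\varphi\in\Omega_\rho$ from $\varphi^{(0)}$ by adding $v(\theta_i^{(0)})/\sqrt m$ to each $c_i^{(0)}$. Then $\|\tilde\varphi-\varphi^{(0)}\|\le\rho$, and $f(X;\tilde\varphi)$ is an average of $m/2$ independent copies of $v(\theta)\phi(X;\theta)$. Hence

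$$
\mathbb E\mathcal L(\tilde\varphi)\le\delta^2+C\rho^2/m.
$$

Let $K=\frac1m\sum_i(1+\|U_i^{(0)}\|)^2$, so that $\mathbb EK^2\le C$. On $\Omega_\rho$ we have $|c_i|\le2$ and $\|U_i\|\le\|U_i^{(0)}\|+1$. Fact 1 gives $\|\nabla f\|^2\le CK$, $|f|^2\le CK\rho^2$, and

$$
|f(X;\tilde\varphi)-f(X;\varphi)-\langle\nabla f(X;\varphi),\tilde\varphi-\varphi\rangle|\le\xi:=CK\rho^2/\sqrt m.
$$

Write $e$ and $\tilde e$ for the residuals at $\varphi$ and $\tilde\varphi$. Then

$$
\langle\nabla e^2,\tilde\varphi-\varphi\rangle\le-2e^2+2|e|(|\tilde e|+\xi)\le-e^2+2\tilde e^2+2\xi^2,\qquad\|\nabla e^2\|^2\le CK^2\rho^2.
$$

Projection is nonexpansive. Conditionally on the past, the expected increment of $\|\varphi^{(s)}-\tilde\varphi\|^2$ is therefore at most

$$
2\eta\big(-\mathcal L(\varphi^{(s)})+2\mathcal L(\tilde\varphi)+2\xi^2\big)+C\eta^2K^2\rho^2.
$$

Sum over $s<\tau$, take expectations, and divide by $2\eta\tau$. ∎

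### A.3 Proof of Lemma 2

Differentiating (3) gives

$$
\prod_{l=1}^h\partial_{w_l}^{\alpha_l}\partial_{U_l}^{\beta_l}\,\phi\,\Big|_{\theta=0}=\sigma^{(\sum_l|\beta_l|)}(0)\prod_{l=1}^hH_{\alpha_l,\beta_l}.
$$

Thus each $F\in\mathcal H_h$ equals $A(\partial_\theta)\phi|_{\theta=0}$ for some polynomial $A$.

Fix $M$. Choose a smooth $\chi$ supported in the unit ball of $\mathbb R^{2hd}$, with integral one and vanishing moments of orders $1,\dots,M-1$. For $r\le1$, put $\chi_r=r^{-2hd}\chi(\cdot/r)$. Let $v$ be $A(-\partial)\chi_r$ divided by the Gaussian density. Integration by parts and Fact 1 give

$$
|F(X)-\mathbb E[v(\theta)\phi(X;\theta)]|\le C_Mr^M,\qquad|v|\le C_Mr^{-2hd-\deg A}.
$$

Apply Lemma 1 with $r$ a small multiple of $\varepsilon^{1/(2M)}$, with $\rho$ equal to the second bound, and with $m$ and $\tau$ large multiples of $\rho^4/\varepsilon$ and $\rho^4/\varepsilon^2$. Taking $M$ large in terms of $\zeta$ finishes the proof. ∎

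### A.4 Proof of Lemma 3

Using quantiles, split $\pi$ into $M$ measures of mass $1/M$, supported on consecutive intervals $[y_{j-1},y_j]$ that cover $[0,1]$. Their lengths $l_j$ are at most $l:=1/(bM)$.

Let $V$ be the space of trigonometric polynomials of degree at most $n$ with $\pi$-mean zero, normed by $\|P'\|_1$. Put $\operatorname{sat}(x)=\max(-1,\min(1,8x))$, so that $x\operatorname{sat}(x)\ge|x|-\frac18$. For $P\in V$ define

$$
s_j(P)=y_j+4l_j\operatorname{sat}(P'(y_j)).
$$

Suppose $\|P'\|_1=1$. Comparing sums with integrals on each interval gives

$$
\sum_jP(y_j)\ge-1,\qquad\sum_jl_j|P'(y_j)|\ge1-l\|P''\|_1.
$$

Moreover,

$$
P(s_j(P))-P(y_j)\ge4l_j\Big(|P'(y_j)|-\tfrac18-\int_{|y-y_j|\le4l}|P''(y)|\,dy\Big).
$$

For each $y$, the intervals with $|y-y_j|\le4l$ have total length at most $9l$. Bernstein's inequality $\|P''\|_1\le2\pi n\|P'\|_1$ now gives

$$
\sum_jP(s_j(P))\ge\tfrac52-40\,l\|P''\|_1\ge\tfrac52-\tfrac{80\pi}{200}>0.
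$$

So the continuous map $\Phi:V\to V^*$ defined by $\Phi(P)(R)=\sum_jR(s_j(P))$ satisfies $\Phi(P)(P)>0$ on the unit sphere. By Brouwer's theorem it has a zero. The corresponding nodes integrate $V$ and the constants exactly, and they are $5l$-dense.

Finally, the $5l$-dense node tuples form a compact set. The continuous map from this set to the first $n$ Fourier coefficients has a Borel right inverse on its image, given by the lexicographically smallest preimage. ∎

### A.5 Proof of Lemma 4

Apply Lemma 3 to the two measures in (B2), with $T_1$ and $T_2$ nodes, and map the nodes through the loops. This gives a sequence $X(t)$ of length $T$. Its moments agree with those of $\mu_t$ up to degree $n=\lfloor c_1T\rfloor$, for some $c_1>0$. Its outer tokens $X^{\rm out}$ depend only on $N(t)$.

Fix a head. We may assume that $w$ is parallel to the affine hull of the outer loop, because the orthogonal component does not affect (1).

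**Small weights: $\|w\|\le n/10$.** For a unit vector $e$, both $e^{w^\top x}$ and $(e^\top x)e^{w^\top x}$ are within $\exp(\|w\|)\|w\|^n/n!$ of polynomials of degree at most $n$ on $\mathbb B$. The denominator in (1) is at least $\exp(-\|w\|)$. Hence

$$
\|a(X(t);w)-a(\mu_t;w)\|\le4\exp(2\|w\|)\frac{\|w\|^n}{n!}\le4\exp(-n).
$$

**Large weights: $\|w\|>n/10$.** By (B2) and compactness, there is $\kappa>0$ such that the maximum of the outer loop exceeds that of the inner loop by $2\kappa$ in every unit direction parallel to the hull. The outer nodes are $O(1/T)$-dense. For large $T$, some outer logit therefore exceeds all inner logits by $\kappa\|w\|$. It follows that

$$
\|a(X(t);w)-a(X^{\rm out}(N(t));w)\|\le2T\exp(-\kappa n/10).
$$

In both cases the head is within $e^{-2cT}$ of a function of one quantity allowed in (B1), for a constant $c>0$. Therefore every fan-in-$h$ predictor satisfies

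$$
\Big|\int f(X(t))\,\omega(t)\,dt\Big|\le\sqrt h\,e^{-2cT}\operatorname{size}(f).
$$

Approximating the kernel of $F$ by polynomials shows that $F(X(t))\to F(\mu_t)$ uniformly in $t$. Let $\mathcal D_T$ be the law of $X(t)$ when $t$ has density $|\omega|$. If $\operatorname{size}(f)\le e^{cT}$, Cauchy–Schwarz gives

$$
\mathcal L(f)^{1/2}\ge\Big|\int F(\mu_t)\,\omega(t)\,dt\Big|-o(1),
$$

where the error term is uniform in $f$. ∎

### A.6 Proof of Lemma 5

By Fact 3, choose an inner loop through $x_1,\dots,x_J$. It lies in the interior of a polytope with vertices in the open ball. Choose an outer loop through these vertices and through $0$. Let $\nu_{\rm in},\nu_{\rm out}$ be the images of Lebesgue measure under the loops. For $\lambda>0$, put

$$
N(t)=2\lambda+\sum_jt_j,\qquad\mu_t=\frac1{N(t)}\Big(\lambda\nu_{\rm out}+\lambda\nu_{\rm in}+\sum_jt_j\delta_{x_j}\Big).
$$

By continuity, for small $\lambda$ the function $Q(\partial_t)F(\mu_t)$ has a constant nonzero sign on a small box of positive vectors near $(1,0,\dots,0)$. Take a smooth bump $\chi\ge0$ in this box, and let $\omega$ be $Q(-\partial)\chi$, normalized. Integration by parts gives $\int F(\mu_t)\,\omega\,dt\ne0$.

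For (B1), note that $N(t)$ depends only on the projection of $t$ onto $E_0$. Thus $(b_1,\dots,b_h)$ depends only on the projection onto some $E=E_{w_1}+\dots+E_{w_h}$. The image of $\omega\,dt$ under this projection is zero, because its Fourier transform is a multiple of $Q\hat\chi$ restricted to $E$.

For (B2), let $T_1=\lfloor T/2\rfloor$ and take as outer part

$$
\frac\lambda N\,\nu_{\rm out}+\Big(\frac{T_1}T-\frac\lambda N\Big)\delta_0.
$$

It has mass $T_1/T$ and depends only on $N$. Since $t_1/N\ge\frac12$, the remainder consists of $\lambda\nu_{\rm in}/N$ and nonnegative atoms on the inner loop. Both parts lift to measures on $\mathbb T$ as required. Lemma 4 applies. ∎

### A.7 Proof of Lemma 6

Write $D^rF(\nu_1,\dots,\nu_r)$ for the $r$-th derivative of $F$ at $\delta_0$ in the directions $\nu_i$. Define the continuous symmetric functions

$$
F_r(x)=D^rF(\delta_{x_1},\dots,\delta_{x_r}),\qquad\Psi_r(x)=D^rF(\delta_{x_1}-\delta_0,\dots,\delta_{x_r}-\delta_0).
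$$

Since $F$ is invariant under scaling of the measure, Euler's identity gives

$$
D^{r+1}F(\delta_0,\nu_1,\dots,\nu_r)=-r\,D^rF(\nu_1,\dots,\nu_r). \tag{4}
$$

On probability measures, $F$ is a polynomial of degree at most $k$ in $\mu$. Thus $\Psi_r=0$ for $r>k$, and

$$
F(\mu)=\sum_{r=0}^k\frac1{r!}\int\Psi_r\,d\mu^{\otimes r}. \tag{5}
$$

Define $e_\beta$ by $\prod_{i\le r}(1+u^\top x_i)=\sum_\beta u^\beta e_\beta(x)$, and let $\mathcal S_r=\operatorname{span}\{e_\beta:|\beta|\le r\}$. This is also the span of the products $\prod_i(b+u^\top x_i)$, so it is invariant under a common translation of the $x_i$. Write $s=x_1+\dots+x_r$, and call a level set of $s$ a *fiber*.

**Step 1: the derivatives are constrained on fibers.** We claim:

> $(\star)$ For $r\ge1$ and arguments in the open ball, $F_r$ agrees on each fiber with an element of $\mathcal S_r$.

Otherwise, finite-dimensional duality gives finitely many tuples $x^{(n)}$ in one fiber and weights $\lambda_n$ that annihilate $\mathcal S_r$ but not $F_r$. Index coordinates by the points in these tuples together with $0$, and put $Q(\ell)=\sum_n\lambda_n\prod_i\ell(x_i^{(n)})$. On $E_w$,

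$$
Q=e^{w^\top s}\sum_n\lambda_n\prod_i(b+u^\top x_i^{(n)})=0.
$$

So $Q$ is a $1$-null form that detects $F$, contrary to the assumption.

**Step 2: $F$ has a polynomial kernel.** We show by downward induction that each $\Psi_r$ is a polynomial. Fix $z=(z_1,\dots,z_{r-1})$. By (4),

$$
\begin{aligned}
&D^{r+1}F(\delta_x,\delta_y,\delta_{z_1}-\delta_0,\dots,\delta_{z_{r-1}}-\delta_0)\\
&\qquad=\Psi_{r+1}(x,y,z)-r\Psi_r(x,z)-r\Psi_r(y,z)+r(r-1)\Psi_{r-1}(z).
\end{aligned}
$$

Substitute $(x,y)=(x_*+\vartheta v,\,x_*-\vartheta v)$. Each term in the multilinear expansion of the left side stays in one fiber. By $(\star)$, the left side is a polynomial of degree at most two in $\vartheta$.

Suppose $\Psi_{r+1}$ is a polynomial, and take an even $n>\max(2,\deg\Psi_{r+1})$. Then $\Psi_r(x_*+\vartheta v,z)+\Psi_r(x_*-\vartheta v,z)$ is a polynomial in $\vartheta$ of degree less than $n$. Integrate it against the symmetric measure $\sum_j(-1)^j\binom nj\delta_{j-n/2}$. The result is zero, and the two terms contribute equally. By Fact 2, $\Psi_r(\cdot,z)$ is a polynomial of degree less than $n$. By symmetry and interpolation, $\Psi_r$ is a polynomial in all its arguments.

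By (5), $F$ has a polynomial kernel, say of total degree $D$. Every $F_r$ is then a polynomial of degree at most $D$.

**Step 3: a normal form.** We claim that any polynomial $G$ in $r\ge1$ tokens with property $(\star)$ has a unique expansion

$$
G(x)=\sum_{|\beta|\le r,\ |\beta|\ne1}g_\beta(s)\,e_\beta(x) \tag{6}
$$

with polynomials $g_\beta$.

On the fiber $s=0$, we have

$$
e_\beta\big(v,\dots,v,(1-r)v\big)=(1-|\beta|)\binom r{|\beta|}\frac{|\beta|!}{\beta!}\,v^\beta.
$$

So the $e_\beta$ in (6) are linearly independent on that fiber, while those with $|\beta|=1$ vanish there. By translation invariance, the restriction of $\mathcal S_r$ has the same dimension on every fiber. The $e_\beta$ with $|\beta|=1$ are constant on fibers, so those in (6) form a basis on each fiber. This proves uniqueness.

For existence, put $x_i=s/r+y_i$ with $\sum_iy_i=0$, and expand $G=\sum_\alpha s^\alpha G_\alpha(y)$. For an open set of $s$, this function of $y$ lies in the restriction of $\mathcal S_r$. Hence so does each $G_\alpha$. Each $e_\beta(y)$ is a combination of the $e_{\beta'}(x)$ with coefficients polynomial in $s$. Absorbing the terms with $|\beta'|=1$ into $g_0$ gives (6).

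**Step 4: elimination.** With $\tau_i=t_ie^{w^\top x_i}$, we have

$$
a\Big(\delta_0+\sum_it_i\delta_{x_i};w\Big)^\beta=\Big(\sum_i\tau_ix_i\Big)^\beta\Big(1+\sum_i\tau_i\Big)^{-|\beta|}.
$$

Extracting the coefficient of $t_1\cdots t_r$ and differentiating in $w$ gives

$$
(H_{\alpha,\beta})_r=c_{r,\beta}\,s^\alpha e_\beta(x), \tag{7}
$$

where $c_{r,\beta}=0$ for $r<|\beta|$ and $c_{r,\beta}=\beta!$ for $r=|\beta|$. In particular, head polynomials satisfy $(\star)$.

Subtract a constant so that $F_0=0$. Suppose now that $F_0=\dots=F_{r-1}=0$. By (4), $F_r$ vanishes when $x_r=0$. For $r\ge2$, set $x_r=0$ in (6) and use uniqueness for $r-1$ tokens. This gives

$$
F_r=\sum_{|\beta|=r}g_\beta(s)\,e_\beta(x).
$$

For $r=1$, an expansion of the same form holds because $F_1(0)=0$. Discarding homogeneous components of degree above $D$, we may assume $\deg g_\beta\le D-r$.

By (7), subtracting a combination of the $H_{\alpha,\beta}$ with $|\beta|=r$ and $|\alpha|\le D-r$ makes $F_r$ zero. It preserves $(\star)$, the degree bound, and the vanishing of the lower derivatives. Do this for $r=1,\dots,D$. For $r>D$, the degree bound forces $g_\beta=0$, so all further derivatives vanish as well. By (5), the remaining statistic is zero. Hence $F\in\mathcal H$. ∎

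### A.8 Proof of Lemma 7

Call a smooth function $R$ on $(0,\infty)^{h+1}$ *flat* if $\partial_jR=\partial_j^2R=0$ on $\{z_j=z_i\}$ for all $0\le i<j\le h$. Flat functions form an algebra. If $R$ is flat, then $\partial_jR$ vanishes to second order on $\{z_j=z_i\}$, so $\partial_i\partial_jR$ vanishes there. The remaining derivatives are tangential. Hence

$$
\partial_0\cdots\partial_hR=0\quad\text{whenever two coordinates agree.} \tag{8}
$$

**Auxiliary polynomials.** Define

$$
\Pi_0=1,\qquad\Pi_{j+1}(y)=\Pi_j(y)\Big(\int_{z_j}^y\Pi_j(s)\,ds\Big)^2.
$$

By induction, $\Pi_j$ has degree $d_j=3^j-1$ in $y$ and a constant leading coefficient. It is divisible by $(y-z_i)^2$ for each $i<j$. When $z_0=\dots=z_{j-1}=z$, it is a constant multiple of $(y-z)^{d_j}$.

Its coefficients are flat polynomials in $z_0,\dots,z_{j-1}$. For the induction, it suffices to check that $\int_0^{z_j}\Pi_j$ is flat. Its derivative in $z_j$ is $\Pi_j(z_j)$, which has the required double zeros. Derivatives in earlier variables act only on flat coefficients.

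**The operator.** We seek $P_j(y)=y(y-1)\tilde P_j(y)$, with $\deg\tilde P_j\le d_j$, such that

$$
P_j'Z_j-P_jZ_j'\equiv0\pmod{\Pi_j}. \tag{9}
$$

This is a system of $d_j$ linear equations in $d_j+1$ unknown coefficients. Take the solution given by the signed maximal minors, with $\tilde P_0=1$. Its coefficients are polynomials in the coefficients of $\Pi_j$ and $Z_j$. They are therefore flat functions of $z_0,\dots,z_{j-1}$. Together with (9), this shows that $P_j(z_j)/Z_j(z_j)$ is flat. So

$$
R=\frac P{\prod_jZ_j(z_j)},\qquad\text{where }P(z_0,\dots,z_h)=\prod_jP_j(z_j),
$$

is flat.

The degree of $P$ in $z_j$ is bounded in terms of $h$ and $k_{j+1},\dots,k_h$. Choose $k_h,k_{h-1},\dots,k_0$ in this order so that this degree is less than $k_j$. Then $P\in\bigotimes_j\mathcal T_j$, where $\mathcal T_j$ consists of the polynomials of degree less than $k_j$ that vanish at $0$ and $1$.

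Define $L$ by applying the mixed derivative $D_{Z_0}\cdots D_{Z_h}$, a multilinear form, to the tensor $P$. Directions in $\mathcal T_j$ preserve $Z_j(1)$ and the two extreme coefficients of $Z_j$. This proves (a).

**Proof of (b).** We have $Z'/Z=\sum_jZ_j'/Z_j$, and the derivative of $Z_j'/Z_j$ in a direction $p$ is $(p/Z_j)'$. Each $Z_j$ occurs in its own summand and is differentiated once. The chain rule gives

$$
Lg=\sum_{l_0,\dots,l_h=1}^h(\partial_{l_0}\cdots\partial_{l_h}g)\cdot(\partial_0\cdots\partial_hR)(\zeta_{l_0},\dots,\zeta_{l_h}).
$$

Two of the $h+1$ indices agree in every term, so $Lg=0$ by (8).

**Proof of (c).** By multilinearity, $S(z)=P(z,\dots,z)$. Set all $z_i=z$. By the definition through minors, $\tilde P_j(z)$ is, up to sign, the determinant of the system (9) augmented by evaluation at $z$.

Change to the bases $(y-z)^n$, which leaves the determinant unchanged. For $n\ge1$, the unknown $(y-z)^n$ vanishes at $z$, and its contribution to (9) has lowest term $n\,z(z-1)Z_j(z)(y-z)^{n-1}$. The matrix is thus triangular, with determinant $d_j!\,[z(z-1)Z_j(z)]^{d_j}$. Therefore

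$$
S(z)=\pm\prod_{j=0}^hd_j!\,[z(z-1)]^{3^j}Z_j(z)^{d_j}.
$$

Its order of vanishing at $1$ is $\sum_j3^j=D_h$. ∎

### A.9 Proof of Theorem 1

The dichotomy follows from Lemmas 2, 5, and 6.

For token averages, put $A(s)=v^\top a(\mu;sv)$. The first three moments of $v^\top x$ are

$$
A(0),\qquad A'(0)+A(0)^2,\qquad A''(0)+\tfrac32(A^2)'(0)+A(0)^3.
$$

All lie in $\mathcal H$. Powers of linear forms span the polynomials, so $\mathcal H$ contains every average of degree at most three. All other averages are hard by Theorem 2(a), whose proof does not use Theorem 1. ∎

### A.10 Proof of Theorem 2

**Part (a).** A moment of order at most $h$ is a polynomial of degree at most $h$ in the cumulants. It therefore lies in $\mathcal H_h$, and Lemma 2 gives the positive claim.

Suppose $\psi$ is not a polynomial of degree less than $D_h$. Fix a tuple $t_*$ in Lemma 7. Let $t$ range over nearby tuples with the same constant and leading coefficients, and write $Z(z)=\sum_{n=0}^Kp_n(t)z^n$. Then $p_0$ and $p_K$ are constant, and all $p_n\ge p_*$ for some $p_*>0$.

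Let $\nu_n$ be the arcsine law on $[n,n+1]$. Let $\mu_t$ be the image of $\sum_np_n(t)\nu_n$ under $s\mapsto x+sv$. With $S(z)=\sum_nS_nz^n$,

$$
L[F(\mu_t)]=\sum_nS_n\int\psi(x+sv)\,d\nu_n(s).
$$

The Laplace transform of $\sum_nS_n\nu_n$ at $u$ is $S(e^u)$ times that of $\nu_0$. By Lemma 7(c), its first nonzero moment has order $D_h$. By Fact 2, we can choose $x$ and $v\ne0$ so that the segment lies in the ball and $L[F(\mu_t)]\ne0$ at $t_*$.

Take a smooth bump $\chi\ge0$ near $t_*$, and let $\omega$ be $L^*\chi$, normalized, where $L^*$ is the formal adjoint. This is well defined on our slice by Lemma 7(a), and $\int F(\mu_t)\,\omega\,dt\ne0$. Let $N$ be constant.

For (B1), put $\zeta=e^{w^\top v}$. The head $a(\mu_t;w)$ equals $v\,\zeta Z'(\zeta)/Z(\zeta)$ plus a term independent of $t$. Lemma 7(b) gives (B1) for smooth $g$. The image of $\omega\,dt$ under the heads is therefore the zero measure, which gives (B1) for all bounded Borel $g$.

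For (B2), take as outer part

$$
p_0\nu_0+p_K\nu_K+\lambda\sum_{0<n<K}\nu_n,
$$

with $\lambda\in[p_*/4,p_*/2]$ chosen to make its mass a multiple of $1/T$. This part is independent of $t$ and dominates a constant multiple of the arcsine law on $[0,K+1]$. The remainder is supported on $[1,K]$ and dominates a constant multiple of the arcsine law there. Lifting both parts symmetrically along cosine parametrizations gives (B2). Lemma 4 applies.

**Part (b).** The target $F=\kappa_{2h}^{h+1}$ lies in $\mathcal H_{h+1}$, so it is easy at fan-in $h+1$.

For hardness, use the points $j/(5h)$, $0\le j\le4h$, on the first axis. Write

$$
\Delta(z)=\prod_{0\le i<l\le h}(z_i-z_l)^4=\sum_j\Lambda_j\,z_0^{j_0}\cdots z_h^{j_h},\qquad Q(\ell)=\sum_j\Lambda_j\,\ell_{j_0}\cdots\ell_{j_h}.
$$

A vector in $E_{w_1}+\dots+E_{w_h}$ has the form $\ell_j=\sum_{n\le h}(b_n+b_n'j)\zeta_n^j$. So $Q(\ell)$ is a combination of derivatives of $\Delta$, of order at most one in each variable, at points with two equal coordinates. These all vanish, and $Q$ is $h$-null.

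At $\delta_0$, the cumulant $\kappa_{2h}$ is zero and has derivative $x^{2h}$ in the direction $\delta_x$. Hence $F_{h+1}(x)=(h+1)!\prod_ix_i^{2h}$ on the first axis. It follows that $Q(\partial)F$ at $\delta_0$ is a positive multiple of

$$
\partial_{s_0}^{2h}\cdots\partial_{s_h}^{2h}\,\Delta(e^{s_0},\dots,e^{s_h})\big|_{s=0}.
$$

The lowest homogeneous part of $\Delta(e^s)$ is $\Delta(s)$, of degree $2h(h+1)$. So this derivative is a positive multiple of the coefficient of $\prod_is_i^{2h}$ in $\Delta(s)$. On the unit torus, $\Delta(s)/\prod_is_i^{2h}=\prod_{i<l}|s_i-s_l|^4$. The coefficient is the average of this function, which is Dyson's integral and is positive. Lemma 5 applies. ∎

### A.11 Proof of Proposition 1

The predictors of size at most $e^{cT}$ form a symmetric convex set at distance at least $\sqrt{\varepsilon_0}$ from $F$ in $L^2(\mathcal D_T)$. Separation gives a unit vector $\xi$ such that, for all predictors $f$,

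$$
\langle F,\xi\rangle\ge\sqrt{\varepsilon_0},\qquad|\langle f,\xi\rangle|\le\|F\|_\infty\,e^{-cT}\operatorname{size}(f).
$$

Put $\Gamma(\theta)=\langle\phi(\cdot;\theta),\xi\rangle$. Then $|\Gamma|\le Ce^{-cT}\|U\|$, and Fact 1 gives $\|\nabla^2\Gamma\|\le C(1+\|U\|)^2$. Taylor's formula with a step of length $e^{-cT/2}$ yields

$$
|\Gamma(\theta)|+\|\nabla\Gamma(\theta)\|\le Ce^{-cT/2}(1+\|U\|)^2. \tag{10}
$$

Let $B=\|\varphi-\varphi^{(0)}\|$. Using $f(\cdot;\varphi^{(0)})=0$, then (10), then Cauchy–Schwarz, we get

$$
\begin{aligned}
|\langle f(\cdot;\varphi),\xi\rangle|
&\le\frac1{\sqrt m}\sum_i\big|c_i\Gamma(\theta_i)-c_i^{(0)}\Gamma(\theta_i^{(0)})\big|\\
&\le Ce^{-cT/2}(1+B)^3\Big(\frac1m\sum_i(1+\|U_i^{(0)}\|)^4\Big)^{1/2}.
\end{aligned}
$$

Take $c'=c/10$. By Markov's inequality, the last average is at most $Ce^{c'T}$ with probability at least $1-e^{-c'T}$. If also $B\le e^{c'T}$, the right side is at most $\sqrt{\varepsilon_0}/2$ for large $T$. Hence $\mathcal L(\varphi)\ge\varepsilon_0/4$.

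A function of NTK norm $B$ has the form $\mathbb E\langle v,\nabla_{\varphi_1}[c_1\phi(\cdot;\theta_1)]\rangle$, with expectation over the initialization and $\mathbb E\|v\|^2=B^2$. By (10), its inner product with $\xi$ is at most $CBe^{-cT/2}$. The second claim follows. ∎

### A.12 Proof of Theorem 3

Identify an input with its frequency vector $p$, and use $K=J-1$ of the frequencies as coordinates.

**An equation on the simplex.** We need an operator $L$ with analytic coefficients, on an open subset of the simplex, that annihilates all neurons and has $LF\ne0$.

For $h=1$, apply $\Box$ from (2) to the scale-invariant extension of a function on the simplex. It annihilates neurons because its symbol vanishes on every $E_w$. The frequency of the middle letter has $\Box F=-6$ on the simplex.

For general $h$, take $K=\sum_jk_j$ and transport the operator of Lemma 7 through the map $(Z_j)\mapsto\prod_jZ_j$. This map is a local analytic diffeomorphism at pairwise coprime tuples. Indeed, if $\sum_j\dot Z_j/Z_j=0$, then each $\dot Z_j/Z_j$ has no poles and is constant, and $\dot Z_j(1)=0$ makes it zero. Since $Lp_n=S_n$ and $S\ne0$, some letter has $LF\ne0$.

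Fix a small closed box in the interior of the simplex on which $LF$ is nonzero.

**Test functions.** Take smooth probability densities $\chi$ and $\xi$, supported near the center of the box and near the origin respectively. Let $\chi_M$ be the convolution of $\chi$ with $M$ copies of $M^K\xi(M\cdot)$. Its support stays in the box for all $M$. Put $\omega_M=L^*\chi_M$. Then

$$
\int\phi\,\omega_M=0\quad\text{for every neuron},\qquad\Big|\int F\,\omega_M\Big|\ge c_0>0.
$$

Place the derivatives in $L^*$ on $\chi$, and each further derivative on a separate copy of $\xi$. Since the coefficients of $L^*$ are analytic, this gives $|\partial^\alpha\omega_M|\le C(CM)^{|\alpha|}$ for $|\alpha|\le M$.

**Analyticity of neurons.** If a complex perturbation satisfies $|\dot p_j|\le\delta p_j$ with $\delta\le\frac12$, then for every real $w$,

$$
|a(p+\dot p;w)-a(p;w)|=\left|\frac{\sum_j\dot p_je^{wx_j}(x_j-a(p;w))}{\sum_j(p_j+\dot p_j)e^{wx_j}}\right|\le4\delta.
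$$

Let $R=T^{1/3}$. A neuron with $\|U\|\le R$ is therefore bounded and holomorphic within distance $c/R$ of the box. Cauchy's estimates and the Leibniz rule give $|\partial_j^M(\phi\,\omega_M)|\le C(CRM)^M$. The same bound holds for $F\omega_M$.

**Passing to integer counts.** Let $G$ be either of these products, and let $M=\lfloor c_1T^{2/3}\rfloor$ with $c_1$ small. Poisson summation gives

$$
\Big|T^{-K}\sum_{p\in\mathbb Z^K/T}G(p)-\int G\Big|\le C\sum_{\ell\in\mathbb Z^K\setminus0}\Big(\frac{CRM}{T\|\ell\|_\infty}\Big)^M\le Ce^{-M}.
$$

Choose the constant $c$ in the theorem small enough. A Gaussian tail bound and a union bound show that, with the stated probability, $\|U_i\|\le R$ for all $i$ throughout $\Omega_\rho$. Also $m^{-1/2}\sum_i|c_i|\le2\sqrt m$ there. Thus, for large $T$,

$$
\Big|T^{-K}\sum_p(F-f)(p)\,\omega_M(p)\Big|\ge c_0-C\sqrt m\,e^{-M}\ge c_0/2.
$$

The training set has $O(T^K)$ points and $|\omega_M|\le C$. By Cauchy–Schwarz, the left side is at most $C\mathcal L(\varphi)^{1/2}$. ∎
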